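# A Short Proof of the Separation Theorem for Data Shaping Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Data shaping codes reduce flash memory wear by favoring the cell levels that cause less damage. Liu, Huang, and Siegel showed that lossless compression followed by endurance coding asymptotically minimizes the average wear cost at a given expansion factor. We give a short proof of this theorem in its original setting: a finite-alphabet i.i.d. source of positive entropy, additive nonnegative costs, and prefix-free codes. Kraft's inequality, evaluated at the symbol frequencies of the code itself, gives the lower bound. The same inequality shows that a classical interval encoder approaches this bound when it follows any asymptotically optimal prefix-free compressor. The proof covers every feasible expansion factor and also yields the minimum total wear cost.

## I. INTRODUCTION

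A flash memory cell survives a limited number of program/erase cycles, and the damage done in each cycle depends on the level written. A *shaping code* exploits this by writing cheap levels more often than expensive ones. The price is a longer output, measured by the *expansion factor*.

*Endurance codes*, introduced by Jagmohan et al. [6], shape uniformly random data. For structured data, the same authors proposed compressing first. Liu, Huang, and Siegel [8, Theorems 6 and 7] showed that this two-stage design is asymptotically optimal. Their lower bound uses the entropy rate theorem for word-valued sources [11], Wald's equality, and Lagrange multipliers. Their achievability argument treats the compressed data as uniform, which it is only approximately.

A detailed proof appears in the journal version [9]. It establishes separation for the total cost using modified Varn codes. It then passes to a prescribed expansion factor through an equivalence theorem and an analysis of the optimal cost curve. As remarked there, constant composition codes [14] can replace the Varn codes. That route requires rounding the target distribution, estimating the size of a type class, and cutting the compressed data into blocks. Finite-state channels are treated in [10].

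Our ingredients are also known. Kraft-type bounds and interval codes for unequal symbol costs go back to Krause [7] and Csiszár [3]; see also [4, Ch. 4] and [12]. Using $-\log P_i$ as the cost of the $i$th symbol, for a target distribution $P$, is the idea behind the equivalence theorem of [9]. Han and Uchida [5] showed that a cost-optimal code imitates an i.i.d. source. Böcherer and Amjad [1] showed, by chain rules and continuity estimates on trees, that small normalized divergence determines the rate of a code. For fixed-length codes with uniform input, the splitting into entropy and divergence in (4) below appears in [13].

The contribution of this paper is a shorter way to combine these ideas. One entropy inequality serves both as the converse and as the analysis of the construction, where it determines the cost and the expansion factor together. The proof uses no output entropy rate, stopping-time identity, differentiation, typical set, or counting of types. It uses no property of the compressor other than prefix-freeness and mean length.

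In Section II, we set up the model and prove the entropy inequality. In Section III, we deduce the lower bound, the separation theorem, and the minimum total cost, which are Theorems 6, 7, and 8 of [8]. The results of [8] on direct shaping codes are not considered.

## II. INFORMATION-THEORETIC PRELIMINARIES

### A. Basic Model

Logarithms are to base 2. The source $X_1X_2\ldots$ is i.i.d. over a finite alphabet $\mathcal X$, with entropy $H(\mathbf X)>0$. Source symbols of probability zero are discarded, and $p(x)$ denotes the probability of a source word $x$. The code alphabet is $\mathcal Y=\{\beta_1,\ldots,\beta_v\}$, $v\ge2$, with wear costs $0\le U_1\le\cdots\le U_v$.

Let $N_i(y)$ count the occurrences of $\beta_i$ in a word $y$. For a distribution $R$ on $\mathcal Y$, write $H(R)$ for its entropy and put
$$U(R)=\sum_i R_iU_i,\qquad R(y)=\prod_i R_i^{N_i(y)},$$
with $0^0=1$. The divergence $D(R\|P)=\sum_iR_i\log(R_i/P_i)$ satisfies Pinsker's inequality [2, Lemma 11.6.1],
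$$D(R\|P)\ge \frac{1}{2\ln 2}\Big(\sum_i|R_i-P_i|\Big)^2. \tag{1}$$

Two words are *incomparable* if neither is a prefix of the other. A map is *prefix-free* if distinct inputs have incomparable images. A *shaping code* is a prefix-free map $\phi:\mathcal X^q\to\mathcal Y^*$. We write $W=\phi(X_1^q)$ for the random codeword and $L=|W|$ for its length.

Encoding successive source blocks produces a sequence $Y_1Y_2\ldots$. As in [8], the symbol occurrence probabilities, expansion factor, average wear cost, and total wear cost are
$$\hat P_i=\lim_{l\to\infty}\frac{E(N_i(Y_1^l))}{l},\quad f(\phi)=\frac{E(L)}q,\quad A(\phi)=U(\hat P),\quad T(\phi)=f(\phi)A(\phi). \tag{2}$$

Fix an intermediate alphabet $\mathcal Z=\{0,\ldots,d-1\}$, $d\ge2$. (In [8], $d=|\mathcal X|$.) An *optimal compression code* is a sequence of prefix-free maps $c_q:\mathcal X^q\to\mathcal Z^*$ with
$$E(|c_q(X_1^q)|)\log d=qH(\mathbf X)+o(q). \tag{3}$$
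Shannon and Huffman codes satisfy (3) with an error term in $[0,\log d)$ [2, Sec. 5.4]. An *endurance code* is a shaping code for the uniform i.i.d. source over $\mathcal Z$.

### B. Asymptotic Symbol Occurrence Probability

**Lemma 1.** *For every shaping code, the limit in (2) exists and $\hat P_i=E(N_i(W))/E(L)$.*

*Proof:* Let $S_n$ be the total length of the first $n$ codewords. These codewords are i.i.d., so the strong law of large numbers gives $N_i(Y_1^{S_n})/S_n\to E(N_i(W))/E(L)$ almost surely. The gaps $S_{n+1}-S_n$ are bounded, so $N_i(Y_1^l)/l$ has the same limit. This ratio lies in $[0,1]$, so its expectation converges too. ∎

Consequently, for any distribution $R$ that is positive on the symbols used by the code,
$$E(-\log R(W))=E(L)\sum_i\hat P_i\log\frac1{R_i}=E(L)\big[H(\hat P)+D(\hat P\|R)\big]. \tag{4}$$

### C. Lower Bound on Symbol Distribution Entropy

A distribution $R$ assigns to each word $y$ an interval $J_R(y)$ of length $R(y)$. The empty word receives $[0,1)$. Each $J_R(y)$ is then cut into consecutive half-open pieces $J_R(y\beta_1),\ldots,J_R(y\beta_v)$, in the proportions $R_1,\ldots,R_v$. Comparable words have nested intervals, and incomparable words have disjoint intervals.

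**Lemma 2.** *Every shaping code satisfies $H(\hat P)\ge H(\mathbf X)/f(\phi)$. In particular, $f(\phi)\ge H(\mathbf X)/\log v$.*

*Proof:* The intervals $J_{\hat P}(\phi(x))$ are disjoint, which gives Kraft's inequality $\sum_x\hat P(\phi(x))\le1$. By (4) with $R=\hat P$ and Jensen's inequality,
$$qH(\mathbf X)-E(L)H(\hat P)=E\Big(\log\frac{\hat P(W)}{p(X_1^q)}\Big)\le\log\sum_x\hat P(\phi(x))\le0 .$$
The second claim follows from $H(\hat P)\le\log v$. ∎

## III. OPTIMAL SHAPING CODES

### A. Cost Minimizing Probability Distribution

By Lemma 2, only expansion factors $f\ge H(\mathbf X)/\log v$ are feasible. For such an $f$, define
$$h=\frac{H(\mathbf X)}f,\qquad C(h)=\min\{U(R):H(R)\ge h\}.$$
Let $m$ be the number of code symbols of cost $U_1$.

**Theorem 3.** *Let $f\ge H(\mathbf X)/\log v$.*

*(a) A shaping code with $f(\phi)\le f$ has $A(\phi)\ge C(h)$. A sequence of shaping codes with $f(\phi_q)\to f$ has $\liminf A(\phi_q)\ge C(h)$.*

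*(b) There is a distribution $P$ with $H(P)=h$ and $U(P)=C(h)$. If $h>\log m$, one can take*
$$P_i=\frac{2^{-\mu U_i}}{N},\qquad N=\sum_i2^{-\mu U_i}, \tag{5}$$
*with $\mu\ge0$ chosen so that $H(P)=h$. If $h\le\log m$, one can take any distribution of entropy $h$ on the $m$ cheapest symbols.*

*Proof:* (a) By Lemma 2, $H(\hat P)\ge h$ for a code with $f(\phi)\le f$. For a sequence, every limit point of the distributions $\hat P$ satisfies the same inequality.

(b) If $h\le\log m$, the stated distribution exists by continuity of entropy, and its cost $U_1$ is the least possible.

Let $h>\log m$. As $\mu$ goes from $0$ to $\infty$, the entropy of (5) varies continuously from $\log v$ to the limit $\log m$, so a suitable $\mu$ exists. If $\mu=0$, then $h=\log v$ and $P$ is the only distribution with entropy at least $h$. If $\mu>0$, we use the fact that every $R$ satisfies
$$H(R)\le H(R)+D(R\|P)=\mu U(R)+\log N, \tag{6}$$
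with equality at $R=P$. Hence $H(R)\ge H(P)$ implies $U(R)\ge U(P)$. ∎

A sequence of shaping codes is called *optimal for expansion factor $f$* if $f(\phi_q)\to f$ and $A(\phi_q)\to C(h)$. For endurance codes, the definition applies with $\log d$ in place of $H(\mathbf X)$.

**Remark 1.** Optimality is asymptotic here, as it is in [8] and [9]. This is unavoidable, since $f(\phi)$ takes only countably many values for a given source.

### B. Separation Theorem

The second stage will be an interval encoder of Shannon–Fano–Elias type, defined on inputs of every length.

**Lemma 4.** *Let $P$ be a distribution on $\mathcal Y$ with $H(P)>0$, and let $\delta$ be its smallest positive entry. There is a map $\psi:\mathcal Z^*\to\mathcal Y^*$ that sends incomparable words to incomparable words and satisfies*
$$-\log P(\psi(z))\le|z|\log d+\log(2/\delta)\quad\text{for all }z. \tag{7}$$

*Proof:* Let $I(z)$ be the interval of $z$ under the uniform distribution on $\mathcal Z$. It has length $d^{-|z|}$. The intervals $J_P(y)$ that contain the midpoint of $I(z)$ form a nested chain starting at $[0,1)$. Each step along the chain multiplies the length by a factor between $\delta$ and $\max_iP_i<1$.

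Let $\psi(z)$ be the first word in the chain whose interval has length at most $d^{-|z|}/2$. That length exceeds $\delta d^{-|z|}/2$, which proves (7). The interval contains the midpoint of $I(z)$ and is at most half as long, so it lies inside $I(z)$. Incomparable inputs therefore give disjoint nonempty intervals $J_P(\psi(z))$, and hence incomparable outputs. ∎

**Theorem 5 (Separation).** *Let $f\ge H(\mathbf X)/\log v$. Take $P$ from Theorem 3 and $\psi$ from Lemma 4.*

*(a) For every optimal compression code $(c_q)$, the concatenations $\phi_q=\psi\circ c_q$ are shaping codes that are optimal for expansion factor $f$. Their symbol occurrence distributions converge to $P$.*

*(b) The restrictions $\psi_k$ of $\psi$ to $\mathcal Z^k$ are endurance codes that are optimal for expansion factor $f'=f\log d/H(\mathbf X)$.*

*Proof:* (a) By Lemma 4, $\phi_q$ is prefix-free. By (3) and (7), its codeword satisfies
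$$E(-\log P(W))\le qH(\mathbf X)+r_q,\qquad r_q=o(q). \tag{8}$$
Divide by $E(L)$, rewrite the left side using (4), and apply Lemma 2. This gives
$$\frac{H(\mathbf X)}{f(\phi_q)}\;\le\;H(\hat P)\;\le\;H(\hat P)+D(\hat P\|P)\;\le\;\frac{H(\mathbf X)}{f(\phi_q)}+\frac{r_q}{E(L)}. \tag{9}$$
Since $E(L)\ge qH(\mathbf X)/\log v$, the two ends of (9) differ by $o(1)$. Thus $D(\hat P\|P)\to0$, and $\hat P\to P$ by (1). It follows that $A(\phi_q)\to U(P)=C(h)$ and $H(\hat P)\to h$. Now (9) gives $H(\mathbf X)/f(\phi_q)\to h$, that is, $f(\phi_q)\to f$.

(b) Apply (a) to the uniform source over $\mathcal Z$, with the identity as compressor and $f'$ as expansion factor. Since $(\log d)/f'=h$, the same $P$ and $\psi$ serve. ∎

This completes the proof of the separation theorem. The rest of the section draws consequences from it.

**Remark 2.** The chain (9) also gives a finite-length bound. Suppose that $\log m<h<\log v$, so that $\mu>0$, and let $c_q$ be a Huffman code. Then we may take $r_q=\log(2d/\delta)$. The third expression in (9) equals $\mu A(\phi_q)+\log N$. By (6) and Lemma 2, any shaping code $\phi'$ with $f(\phi')\le f(\phi_q)$ has $\mu A(\phi')+\log N\ge H(\mathbf X)/f(\phi_q)$. Therefore, whatever the block length of $\phi'$,
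$$A(\phi_q)\le A(\phi')+\frac{\log(2d/\delta)}{\mu\, q f(\phi_q)}=A(\phi')+O(1/q).$$

Next we let the expansion factor vary. By Theorems 3 and 5, the least asymptotic total wear cost at expansion factor $f$ is $t(f)=f\,C(H(\mathbf X)/f)$.

**Theorem 6.** *Suppose that $U_1>0$. Let $\mu>0$ solve $\sum_i2^{-\mu U_i}=1$, and put $P_i=2^{-\mu U_i}$ and $f^*=H(\mathbf X)/H(P)$. Then*
$$\inf_\phi T(\phi)=t(f^*)=f^*U(P)=H(\mathbf X)/\mu,$$
*and every sequence of codes approaching this infimum has expansion factors tending to $f^*$.*

*If $U_1=0$, then $t(f)$ is nonincreasing, and it is strictly decreasing as long as it is positive.*

*Proof:* Let $U_1>0$. The identity in (6), with $N=1$, and Lemma 2 give
$$\mu T(\phi)=f(\phi)\big[H(\hat P)+D(\hat P\|P)\big]\ge H(\mathbf X)+f(\phi)D(\hat P\|P). \tag{10}$$
Hence $T(\phi)\ge H(\mathbf X)/\mu$. Since $H(P)=\mu U(P)$, we also have $t(f^*)\le f^*U(P)=H(\mathbf X)/\mu$, and Theorem 5 provides codes approaching $t(f^*)$. This proves the equalities.

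If $T(\phi_q)\to H(\mathbf X)/\mu$, then (10) and $f(\phi_q)\ge H(\mathbf X)/\log v$ force $\hat P\to P$. Thus $f(\phi_q)=T(\phi_q)/U(\hat P)\to f^*$.

Now let $U_1=0$, and let $f_1<f_2$ be feasible. If $t(f_2)=0$, there is nothing to prove. Otherwise $\log m<H(\mathbf X)/f_2<\log v$, so the minimizer for $f_2$ has the form (5) with $\mu>0$ and $N>1$. Applying (6) to the minimizers for $f_1$ and $f_2$ gives
$$\mu t(f_1)+f_1\log N\ge H(\mathbf X)=\mu t(f_2)+f_2\log N,$$
so $t(f_1)>t(f_2)$. ∎

### C. Endurance Codes with a Fixed Input Length

In Theorem 5, each compressed word is passed to the endurance code of matching input length. One may instead want a single input length, or an endurance code chosen in advance. Both can be arranged, because the proof used only prefix-freeness and (8).

Let $(c_q)$ be an optimal compression code, let $k=\lceil\sqrt q\,\rceil$, and choose a *mask* $s\in\mathcal Z^k$. Pad each word $c_q(x)$ with fewer than $k$ zeros so that its length is a multiple of $k$. Then add $s$ to each block of $k$ symbols, coordinatewise modulo $d$. The resulting maps $c_{q,s}$ are prefix-free and still satisfy (3).

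Given endurance codes $e_k:\mathcal Z^k\to\mathcal Y^*$, let $\phi_{q,s}$ apply $e_k$ to each block of $c_{q,s}(x)$. This map is prefix-free, as one sees from the first block in which two compressed words differ.

**Corollary 7.** *Let $f$ and $f'$ be as in Theorem 5. The codes $\phi_{q,s}$ are optimal for expansion factor $f$ in each of the following cases.*

*(a) $e_k=\psi_k$ and $s=0$.*

*(b) $h>\log m$, $(e_k)$ is any sequence of endurance codes optimal for $f'$, and $s$ is suitably chosen for each $q$.*

*Proof:* The expected number of blocks is at most $1+E(|c_q(X_1^q)|)/k$. So (8) holds if each block contributes at most $k\log d+o(k)$ to $-\log P(W)$. In case (a), this is (7).

In case (b), we use the standard dithering argument and choose $s$ uniformly at random. For each fixed $x$, every masked block is then uniform on $\mathcal Z^k$. By (4) and (5), its mean contribution is
$$k f(e_k)\big[\mu A(e_k)+\log N\big]=k\,(f'h+o(1))=k\log d+o(k).$$
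Thus (8) holds on average over $s$, and hence for some $s$. ∎

## IV. CONCLUSION

For finite-alphabet i.i.d. sources and prefix-free codes with additive costs, the separation theorem reduces to the chain (9). Its left end is Kraft's inequality at the code's own symbol frequencies, and its right end is the bound for an interval encoder. For any optimal compressor the two ends meet in the limit, which fixes the symbol distribution, the average wear cost, and the expansion factor. The minimum total wear cost and the version with a fixed input length follow from the same inequalities.
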